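\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\allowdisplaybreaks

\begin{document}

\title{Optimal lumped models of distributed tyre friction dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately $n$ \emph{ordinary differential equations} (ODEs) can reproduce the semilinear \emph{partial differential equation} (PDE) of a rolling tyre in the distributed Dahl and \emph{Friction with Bristle Dynamics} (FrBD) models. The tyre is initially undeformed, and any micro-damping acts on the total derivative of the deflection. The contact pressure is smooth and vanishes to finite order $\nu-2$ at the trailing edge, so that $\nu=2$ for the constant and exponential profiles, and $\nu=3$ for the parabolic one. For a bounded friction coefficient and a rigid or flexible carcass, the smallest worst-case force error over all slip histories, all rolling speeds down to standstill, and all times is of exact order $n^{-\nu}$. An explicit model attains this order, and the lower bound covers all locally Lipschitz nonlinear ODEs. State-affine models, which include the lumped LuGre formulations and all linear discretisations of the PDE, cannot improve on $n^{-(\nu-1/2)}$. For a rigid carcass at constant speed, the optimal error in the $L^2$ gain is obtained with its sharp asymptotic constant, which is independent of the friction law. For bounded friction, every motion of a single-track vehicle with distributed tyres is consequently a motion of a finite-dimensional vehicle under force disturbances of order $n^{-\nu}$, for all time and at every speed.
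\end{abstract}

\section*{Keywords}
Tyre models; distributed friction; lumped models; nonlinear model reduction; single-track model; semilinear systems

\section{Introduction}

Vehicle controllers and estimators are usually designed on finite-dimensional models, in which the tyre is a static characteristic or a low-order ODE \cite{Pacejka}. The force of a rolling tyre, however, is generated by a deformation field that is transported through the contact patch. The resulting memory is responsible for phenomena such as micro-shimmy \cite{Takacs}. Distributed Dahl, LuGre, and FrBD models describe it by a semilinear transport equation \cite{Canudas,Deur,FrBD}. Lumped substitutes have long been derived from this equation by averaging over the patch or by taking moments, with coefficients fitted to the steady state \cite{Canudas,Deur,Velenis}.

Romano, Aamo, \AA slund, and Frisk \cite{Source} coupled the distributed FrBD model to a single-track vehicle, with either a rigid or a flexible carcass. They argued that lumped tyres are inadequate at low speed and under fast steering. Subsequent work has either controlled the infinite-dimensional system directly \cite{Passivity}, or justified the static tyre by singular perturbations \cite{Singular}. The latter justification is local and requires a sufficiently high speed. A basic question is thus left open: how much accuracy must be lost when the PDE is replaced by $n$ ODEs, and which ODEs lose the least?

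For linear systems, Hankel singular values bound the error of reduced models from below \cite{Glover}, and coincide with certain Kolmogorov widths \cite{Unger}. Glover, Lam, and Partington \cite{GLP1,GLP2} found their asymptotics for delay systems, together with the optimal order of rational approximation. These are the closest antecedents of Sect.~\ref{sect:energy}, but they concern only the linearised tyre. Reduction methods for other delay equations are developed in \cite{Becker,Tang}, and nonlinear methods for transport problems are surveyed in \cite{Hesthaven}. For the nonlinear tyre, neither a lower bound valid for all ODE models nor a model attaining such a bound appears to be available.

This paper supplies both. The pressure is assumed to be smooth and to vanish to order $\nu-2$ at the trailing edge, and there are three contributions. First, for bounded friction, the optimal peak error over all manoeuvres and speeds is shown to be of order $n^{-\nu}$, for both carcass variants (Theorem~\ref{thm:peak}). No state-affine model, and hence no linear discretisation of the contact patch, attains this order (Theorem~\ref{thm:affine}). The optimal model is a bank of scalar LuGre-type filters with a nonlinear readout. Second, for a rigid carcass at constant speed, the optimal error in the $L^2$ gain is determined up to a factor $1+o(1)$ (Theorem~\ref{thm:energy}). In this norm the nonlinear tyre is asymptotically exactly as hard to lump as its linearisation. Third, the results are carried over to the single-track vehicle. This yields an exchange between distributed and lumped vehicles that is valid for all time (Corollary~\ref{cor:vehicle}), and the optimal order for reducing the whole vehicle at a fixed speed over a finite horizon (Theorem~\ref{thm:vehicle}).

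Several tools are borrowed. The use of the Borsuk--Ulam theorem against nonlinear approximation follows DeVore, Howard, and Micchelli \cite{DHM}. Half-integer rates such as that of Theorem~\ref{thm:affine} are familiar from the theory of widths and sparse trigonometric approximation \cite{Ismagilov,DT}, and the proof uses Ismagilov's averaging argument and Maurey's sampling method \cite{Pisier}. The clock of the optimal model is akin to the intrinsic time of Valanis \cite{Valanis}, and to the equidistribution of knots in spline approximation \cite{DL}.

Section~\ref{sect:models} introduces the distributed and lumped models. Sections~\ref{sect:peak} and~\ref{sect:energy} treat the peak error and the $L^2$ gain, respectively. Section~\ref{sect:vehicle} deals with the vehicle, and Sect.~\ref{sect:conclusion} collects the conclusions. The longer proofs are given in Appendix~\ref{app}.

\subsection*{Notation}
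The supremum norm is $\norm{\cdot}_\infty$, understood as an essential supremum for measurable signals. For a transfer function it is taken on the imaginary axis. The singular values of a compact operator are $s_1\geq s_2\geq\cdots$. Convolution is denoted by $*$, with functions on $\mathbb{R}_{\geq0}$ extended by zero, and $(\mathscr{J}f)(x)\triangleq\int_0^xf$. The positive constants $c$ and $C$ may change between occurrences, and never depend on the number of states.

\section{Distributed and lumped tyre models}\label{sect:models}
Section~\ref{sect:equations} recalls the distributed model, whose solution is described in Sect.~\ref{sect:solution}. The competing lumped models are defined in Sect.~\ref{sect:lumped}.

\subsection{Model equations}\label{sect:equations}
Let $v(t)\in\mathbb{R}$ be the rigid relative (slip) velocity, and $V(t)\geq0$ the rolling speed divided by the contact length $L$. Both inputs are measurable and locally bounded. The bristle deflection $z(\xi,t)$, $\xi\in[0,1]$, and its weighted mean $y(t)$ obey
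\begin{subequations}\label{eq:PDE}
\begin{align}
&\frac{\partial z}{\partial t}+V(t)\frac{\partial z}{\partial\xi}=-\Sigma\bigl(v(t)\bigr)z+u(t),\qquad z(0,t)=0,\qquad z(\xi,0)=0,\label{eq:transport}\\
&u(t)=b\bigl(v(t)\bigr)-\kappa\dot y(t),\qquad y(t)=\int_0^1\bar p(\xi)z(\xi,t)\dif\xi,\label{eq:carcass}
\end{align}
\end{subequations}
where
\begin{align}
\Sigma(v)\triangleq\frac{\sigma_0\abs{v}}{g(v)},\qquad b(v)\triangleq\frac{\mu(v)}{g(v)}v,\qquad g(v)\triangleq\sigma_1\abs{v}+\mu(v).
\end{align}
Here $\sigma_0>0$, $\sigma_1,\kappa\geq0$, and the friction coefficient $\mu$ is any continuous function with $\mu\geq\mu_{\min}>0$. With vertical load $F_z$ and viscous coefficient $\sigma_2\geq0$, the force is
\begin{align}\label{eq:force}
F=F_z\biggl(\sigma_0\frac{\mu(v)}{g(v)}y+\sigma_1b(v)+\sigma_2v\biggr).
\end{align}
For $\kappa=0$, this is the FrBD tyre with rigid carcass of \cite{Source}, with $\chi_1=1$, $\chi_2=0$, and $\varepsilon=0$ in the notation used there. Setting $\sigma_1=0$ gives the Dahl model and the LuGre model without micro-damping. For $\sigma_1=\sigma_2=0$ and $\kappa=\sigma_0F_z/w$, it is the tyre with carcass stiffness $w$, as Eq.~\eqref{eq:Volterra} below shows.

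The following assumption is in force throughout.
\begin{assumption}\label{ass:p}
The pressure $\bar p\in C^\infty([0,1];\mathbb{R}_{\geq0})$ has unit integral. There is an integer $\nu\geq2$ such that $\bar p^{(k)}(1)=0$ for $0\leq k<\nu-2$, and $\gamma\triangleq\abs{\bar p^{(\nu-2)}(1)}>0$.
\end{assumption}
All three profiles of \cite{Source} qualify. The constant one has $(\nu,\gamma)=(2,1)$, the exponential one with decay rate $a$ has $(\nu,\gamma)=(2,a/(\eu^a-1))$, and the parabolic one has $(\nu,\gamma)=(3,6)$.

\subsection{Model solution}\label{sect:solution}
Let $p_*$ equal $\bar p$ on $[0,1)$ and zero on $[1,\infty)$, and define
\begin{align}
h(x)\triangleq\int_x^\infty p_*,\qquad X(t,\tau)\triangleq\int_\tau^tV,\qquad E(t,\tau)\triangleq\exp\biggl(-\int_\tau^t\Sigma(v)\biggr).
\end{align}
For a locally bounded source $u$, Eq.~\eqref{eq:transport} is solved along characteristics. The deflection and its weighted mean are
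\begin{align}\label{eq:solution}
z(\xi,t)=\int_0^t\ind{X(t,\tau)<\xi}E(t,\tau)u(\tau)\dif\tau,\qquad(\mathscr{T}u)(t)\triangleq\int_0^th\bigl(X(t,\tau)\bigr)E(t,\tau)u(\tau)\dif\tau.
\end{align}
The function $\mathscr{T}u$ is locally Lipschitz, and almost everywhere
\begin{align}\label{eq:derivative}
\frac{\mathrm{d}}{\mathrm{d}t}\mathscr{T}u=u-\Sigma\mathscr{T}u-V\mathscr{Q}u,\qquad\mathscr{Q}u\triangleq\int_0^tp_*(X)Eu\dif\tau=\bar p(1)z(1,t)-\int_0^1\bar p'z\dif\xi.
\end{align}
In particular, $\abs{\mathscr{Q}u}\leq P\norm{z}_\infty$, where $P\triangleq\bar p(1)+\int_0^1\abs{\bar p'}\geq1$. Equation~\eqref{eq:carcass} is equivalent to
\begin{align}\label{eq:Volterra}
u=\phi\,b(v)+(1-\phi)\bigl(\Sigma\mathscr{T}u+V\mathscr{Q}u\bigr),\qquad\phi\triangleq\frac1{1+\kappa},
\end{align}
which is the nonlocal form used in \cite{Source}. This linear Volterra equation has a locally bounded kernel, so it determines $u$ and $y=\mathscr{T}u$ uniquely for all time. The next lemma shows that the carcass does not amplify errors in the supremum norm.

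\begin{lemma}[Comparison]\label{lem:comparison}
Let $\eta$ be locally Lipschitz with $\eta(0)=0$, and put $e\triangleq\mathscr{T}(b-\kappa\dot\eta)-\eta$. Let $z^0$ and $z$ be the deflections generated by the sources $b=b(v)$ and $b-\kappa\dot\eta$, respectively. Then, on every time interval $[0,T]$,
\begin{align}\label{eq:comparison}
\norm{y}_\infty\leq\norm{z^0}_\infty,\qquad\norm{\eta-y}_\infty\leq\norm{e}_\infty,\qquad\norm{z}_\infty\leq(1+2\kappa)\norm{z^0}_\infty+2\kappa\norm{e}_\infty.
\end{align}
If $\mu\leq\mu_{\max}$, then $\norm{z^0}_\infty\leq\bar z\triangleq\mu_{\max}/\sigma_0$.
\end{lemma}
\begin{proof}
The kernel $h(X)E$ is nonnegative, nondecreasing in $\tau$, and equal to one at $\tau=t$. Integration by parts gives $\mathscr{T}\dot\eta=\eta-\mathscr{K}\eta$, where $\mathscr{K}$ is linear and $\norm{\mathscr{K}\eta}_\infty\leq\norm{\eta}_\infty$. Hence
\[
(1+\kappa)\eta-\kappa\mathscr{K}\eta=\mathscr{T}b-e,\qquad(1+\kappa)y-\kappa\mathscr{K}y=\mathscr{T}b.
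\]
Since $\norm{\mathscr{T}b}_\infty\leq\norm{z^0}_\infty$, the first two inequalities follow. Integration by parts also gives $\abs{\int_{\tau_0}^tE\dot\eta\dif\tau}\leq2\norm{\eta}_\infty$ for each $\tau_0\in[0,t]$, which yields the third. Finally, $\abs{b}\leq\bar z\Sigma$ and $\int_0^tE\Sigma\dif\tau\leq1$.
\end{proof}

At unit speed, the linearised rigid tyre has transfer function and Hankel operator
\begin{align}
H(s)\triangleq\int_0^1h(x)\eu^{-sx}\dif x,\qquad(\Gamma B)(t)\triangleq\int_0^1h(t+x)B(x)\dif x,\quad t\in[0,1].
\end{align}

\begin{lemma}[Hankel operator]\label{lem:Hankel}
On $L^2(0,1)$, the operator $\Gamma$ is injective and $s_n(\Gamma)\sim\gamma(\pi n)^{-\nu}$. Moreover, $\norm{\mathscr{J}^\nu B}_\infty\leq C\norm{\Gamma B}_\infty$ for every bounded $B$.
\end{lemma}
\begin{proof}
Asymptotics of this type are due to \cite{GLP1}. A short proof is included in Appendix~\ref{app:prelim}.
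\end{proof}

\subsection{Lumped models}\label{sect:lumped}
An \emph{$n$-state model} is any system
\begin{align}\label{eq:lumped}
\dot{\bm x}=\bm f(\bm x,v,V),\qquad\hat y=f_0(\bm x,v,V),\qquad\bm x(0)=\bm x_0\in\mathbb{R}^n,
\end{align}
whose solutions exist for all time. The maps $\bm f$ and $f_0$ are continuous, and $\bm f$ is locally Lipschitz in $\bm x$, uniformly for bounded inputs. The model may use complete knowledge of the tyre and of $\mu$, and no bound is imposed on its Lipschitz constants. It is \emph{state-affine} if $\bm f$ and $f_0$ are affine in $\bm x$, with arbitrary dependence on $(v,V)$. Since Eq.~\eqref{eq:PDE} is affine in $z$, its linear finite-difference, Galerkin, spectral, and moment approximations are state-affine. So are the averaged LuGre models with slip-dependent coefficients.

The \emph{peak error} of a model is the supremum of $\norm{y-\hat y}_{L^\infty(0,\infty)}$ over all inputs $(v,V)$. Its infimum over $n$-state models is denoted by $\mathcal{E}_n$, and that over state-affine ones by $\mathcal{E}_n^{\mathrm{aff}}$. For constant $V>0$, the \emph{gain error} is the supremum of $\norm{y-\hat y}_{L^2(0,\infty)}/\norm{v}_{L^2(0,\infty)}$ over nonzero $v\in L^2\cap L^\infty$. Its infimum over $n$-state models is $\mathcal{G}_n$. All three sequences are nonincreasing.

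\begin{remark}\label{rem:force}
By Eq.~\eqref{eq:force}, an error in $y$ produces a force error at most $\sigma_0F_z$ times as large, with equality when $v=0$. The lower bounds below use the output only at instants when $v=0$. Thus the bounds on $\mathcal{E}_n$, $\mathcal{E}_n^{\mathrm{aff}}$, and $\mathcal{G}_n$ also hold for the force, after multiplication by $\sigma_0F_z$.
\end{remark}

\section{Optimal accuracy over all speeds and manoeuvres}\label{sect:peak}
The new lumped model is constructed in Sect.~\ref{sect:construction}, and its optimality is asserted in Sect.~\ref{sect:rates}.

\subsection{An optimal lumped model}\label{sect:construction}
A fixed discretisation of the patch resolves the past according to the distance rolled. A large slip over a short distance then places a finite share of the force within a single cell. The remedy is to measure the past with a clock that advances with both rolling and sliding, at the rate
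\[
W\triangleq V+\Sigma(v).
\]

\subsubsection{Filter bank}
Fix an integer $N\geq1$ and a source $u$. For $1\leq k\leq N+\nu+1$ and $0\leq l\leq\nu$, consider the scalar filters
\begin{align}\label{eq:bank}
\dot x_{kl}=u-\Bigl(\frac k\nu W+lV\Bigr)x_{kl},\qquad\dot{\tilde x}_{kl}=W-\Bigl(\frac k\nu W+lV\Bigr)\tilde x_{kl},
\end{align}
with zero initial conditions. For fixed $t$ and $\tau\in[0,t]$, put
\[
\varrho(\tau)\triangleq\exp\biggl(-\frac1\nu\int_\tau^tW\biggr),\qquad\lambda(\tau)\triangleq\eu^{-X(t,\tau)}.
\]
Then $x_{kl}(t)=\int_0^t\varrho^k\lambda^lu\dif\tau$ and $\tilde x_{kl}(t)=\int_0^t\varrho^k\lambda^lW\dif\tau$.

The function $G(\lambda)\triangleq h(-\log\lambda)/\lambda$ vanishes on $(0,\eu^{-1}]$, is smooth on $[\eu^{-1},1]$, and is of class $C^{\nu-2}$. By Taylor's formula, $G(\lambda)=\int(\lambda-\theta)_+^{\nu-1}\,\mathfrak{m}(\mathrm{d}\theta)$, where $\mathfrak{m}=G^{(\nu)}/(\nu-1)!$ is a finite signed measure on $[\eu^{-1},1]$. Since $\varrho^\nu=\lambda E$,
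\begin{align}\label{eq:kinks}
(\mathscr{T}u)(t)=\int\!\!\int_0^t\ind{a_\theta>0}\,a_\theta^{\nu-1}\varrho\,u\dif\tau\,\mathfrak{m}(\mathrm{d}\theta),\qquad a_\theta\triangleq\varrho\,(\lambda-\theta).
\end{align}
Only the indicator prevents this expression from being a linear combination of the states.

\subsubsection{Nonlinear readout}
The indicator is replaced by a polynomial in $\varrho$, selected by the second family of filters. Let $\mathcal{S}_N$ be the compact convex set of polynomials $S$ of degree at most $N$ with $0\leq S\leq1$ on $[0,1]$. Let $j$ be the odd member of $\{\nu-1,\nu\}$, and put $\Phi(a)\triangleq Na+(Na)^j$. Define
\begin{subequations}\label{eq:readout}
\begin{align}
\ell_\theta(S)&\triangleq\int_0^tS(\varrho)\Phi(a_\theta)\varrho W\dif\tau,\qquad S_\theta\triangleq\operatorname*{arg\,max}_{S\in\mathcal{S}_N}\Bigl\{\ell_\theta(S)-\frac1N\norm{S}_{L^2(0,1)}^2\Bigr\},\\
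R&\triangleq\int\!\!\int_0^tS_\theta(\varrho)\,a_\theta^{\nu-1}\varrho\,u\dif\tau\,\mathfrak{m}(\mathrm{d}\theta).
\end{align}
\end{subequations}
After expansion in monomials $\varrho^k\lambda^l$, each time integral is a linear combination of the $\tilde x_{kl}$ or of the $x_{kl}$. These combinations define $R$ for every state vector. The maximiser $S_\theta$ is the metric projection onto $\mathcal{S}_N$ of a polynomial that depends linearly on the state and continuously on $\theta$. Therefore, $R$ is a locally Lipschitz function of the state alone.

\begin{proposition}[Accuracy of the readout]\label{prop:bank}
There is a constant $C_0$, depending only on $\bar p$, such that $\abs{u}\leq UW$ implies $\abs{\mathscr{T}u-R}\leq C_0UN^{-\nu}$ at all times.
\end{proposition}
\begin{proof}
Fix $t$ and $\theta$. There is a number $\varrho_\theta\in[0,1]$ such that
\begin{align}\label{eq:geometry}
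a_\theta\,(\varrho-\varrho_\theta)\geq0,\qquad\abs{a_\theta}\leq\nu\abs{\varrho-\varrho_\theta}\quad\text{on }[0,t].
\end{align}
Indeed, if $\lambda(0)>\theta$, take $\varrho_\theta=0$. Otherwise, choose $\tau_\theta$ with $\lambda(\tau_\theta)=\theta$, and take $\varrho_\theta=\varrho(\tau_\theta)$. Both $\varrho$ and $\lambda$ are nondecreasing, and $V\leq W$. For $\tau\geq\tau_\theta$ this gives $\theta/\lambda\geq(\varrho_\theta/\varrho)^\nu$, so $0\leq\lambda-\theta\leq\nu(1-\varrho_\theta/\varrho)$. For $\tau\leq\tau_\theta$ it gives $0\leq\theta-\lambda\leq\nu(1-\varrho/\varrho_\theta)$. Multiplication by $\varrho$ proves Eq.~\eqref{eq:geometry}.

Next, some $S\in\mathcal{S}_N$ satisfies
\begin{align}\label{eq:Jackson}
\abs{S(\varrho)-\ind{\varrho>\varrho_\theta}}\leq C\bigl(1+N\abs{\varrho-\varrho_\theta}\bigr)^{-j-2},\qquad\varrho\in[0,1].
\end{align}
To construct it, write $\varrho=(1+\cos\varphi)/2$. Convolve the indicator in $\varphi$ with the normalised Jackson kernel proportional to $(\sin(K\varphi/2)/\sin(\varphi/2))^{2q}$, where $q=j+2$ and $K=\lfloor N/q\rfloor+1$ (see \cite{DL}, Chapter~7). This kernel is an even, nonnegative trigonometric polynomial of degree at most $N$, bounded by $CN(1+N\abs{\varphi})^{-2q}$ on $[-\pi,\pi]$. The distance from $\varphi$ to a jump of the indicator is at least $\abs{\varrho-\varrho_\theta}$, and Eq.~\eqref{eq:Jackson} follows.

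Since $\Phi(a)$ has the sign of $a$, every $S\in\mathcal{S}_N$ obeys
\[
D(S)\triangleq\int_0^t\abs{S(\varrho)-\ind{a_\theta>0}}\,\abs{\Phi(a_\theta)}\,\varrho W\dif\tau=\int_0^t\Phi(a_\theta)_+\,\varrho W\dif\tau-\ell_\theta(S).
\]
The first term on the right does not depend on $S$. Thus $D(S_\theta)\leq D(S)+1/N$ for every $S\in\mathcal{S}_N$. Equations~\eqref{eq:geometry} and~\eqref{eq:Jackson}, together with $\varrho W\dif\tau=\nu\dif\varrho$, yield
\[
D(S_\theta)\leq C\int_0^1\bigl(1+N\abs{\varrho-\varrho_\theta}\bigr)^{-2}\dif\varrho+\frac1N\leq\frac CN.
\]
Finally, $\abs{a}^{\nu-1}\leq N^{1-\nu}\abs{\Phi(a)}$, because $1\leq\nu-1\leq j$. Comparing Eqs.~\eqref{eq:kinks} and~\eqref{eq:readout} gives
\[
\abs{\mathscr{T}u-R}\leq UN^{1-\nu}\int D(S_\theta)\,\abs{\mathfrak{m}}(\mathrm{d}\theta)\leq C_0UN^{-\nu}.\qedhere
\]
\end{proof}

\subsubsection{Carcass dynamics}
Suppose that $\mu\leq\mu_{\max}$. For a rigid carcass, $u=b(v)$ satisfies $\abs{u}\leq\bar zW$, and one may take $\hat y=R$. For a flexible carcass, the source contains $\dot y$, and the loop is closed through one additional rate-limited state:
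\begin{align}\label{eq:loop}
\dot\eta=MW\operatorname{sat}\Bigl(\frac{R-\eta}{\Delta}\Bigr),\qquad\eta(0)=0,\qquad u=b(v)-\kappa\dot\eta,\qquad\hat y=\eta.
\end{align}
Here $\operatorname{sat}$ is the projection onto $[-1,1]$, and
\[
M\triangleq(1+P)(1+4\kappa)\bar z,\qquad\Delta\triangleq C_0(\bar z+\kappa M)N^{-\nu}.
\]
Equations~\eqref{eq:bank}, \eqref{eq:readout}, and~\eqref{eq:loop} form a model of the type~\eqref{eq:lumped}, with $2(\nu+1)(N+\nu+1)+1$ states. Its solutions are global, since $\dot\eta$ and $u$ are bounded by multiples of $W$.

\subsection{Optimal rates}\label{sect:rates}
The main result states that no ODE model converges at a higher order than the one just constructed.

\begin{theorem}[Optimal peak error]\label{thm:peak}
Suppose that Assumption~\ref{ass:p} holds, $\kappa\geq0$, and $\mu\leq\mu_{\max}$. Then
\begin{align}
c\,n^{-\nu}\leq\mathcal{E}_n\leq C\frac{\mu_{\max}}{\sigma_0}\,n^{-\nu},\qquad n\geq1,
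\end{align}
where $C$ depends only on $\bar p$ and $\kappa$. The lower bound remains true, with a different $c$, if the inputs are restricted to one constant speed $V>0$ and to $\abs{v}\leq\bar v$, for any $\bar v>0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:peak}.
\end{proof}

The force error is therefore at most the fraction $Cn^{-\nu}$ of the friction limit $\mu_{\max}F_z$, whatever the amplitude, rapidity, and duration of the manoeuvre. Although the PDE is affine in its state, its optimal approximations cannot be.

\begin{theorem}[Barrier for state-affine models]\label{thm:affine}
Suppose that Assumption~\ref{ass:p} holds and $\kappa\geq0$. Then
\begin{align}
\mathcal{E}_n^{\mathrm{aff}}\geq c\,n^{-(\nu-1/2)},\qquad n\geq1,
\end{align}
even if $V$ ranges only over the positive constants. If $\kappa=0$ and $\mu\leq\mu_{\max}$, the exponent is sharp: $\mathcal{E}_n^{\mathrm{aff}}\leq C\bar z\,(n^{-1}\log n)^{\nu-1/2}$ for $n\geq2$.
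\end{theorem}
\begin{proof}
See Appendix~\ref{app:affine}.
\end{proof}

\begin{remark}
For constant or exponential pressure, a peak error $\epsilon$ requires of the order of $\epsilon^{-1/2}$ states, whereas a state-affine model needs at least $c\,\epsilon^{-2/3}$. The manoeuvre behind the latter bound is simple: a nearly stationary tyre is pushed sideways and then rolled. The gap concerns accuracy that is uniform as the speed tends to zero. No gap is claimed when $\abs{v}/V$ stays bounded.
\end{remark}

\section{Sharp accuracy at constant speed}\label{sect:energy}
In this section the carcass is rigid and $V>0$ is constant. The optimal gain error is computed in Sect.~\ref{sect:gain}, and related to micro-shimmy in Sect.~\ref{sect:shimmy}.

\subsection{Optimal gain error}\label{sect:gain}
To a real stable transfer function $H_n(s)=\mathbf{C}(s\mathbf{I}_n-\mathbf{A})^{-1}\mathbf{B}$, associate the state-affine model
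\begin{align}\label{eq:shifted}
\dot{\bm x}=\bigl(V\mathbf{A}-\Sigma(v)\mathbf{I}_n\bigr)\bm x+\mathbf{B}\,b(v),\qquad\bm x(0)=\bm0,\qquad\hat y=\mathbf{C}\bm x.
\end{align}
Its output is the second integral in Eq.~\eqref{eq:solution}, with $u=b(v)$ and with $h$ replaced by $h_n(x)\triangleq\mathbf{C}\eu^{\mathbf{A}x}\mathbf{B}$. The next lemma shows that friction cannot increase the error of the underlying linear approximation. It is an instance of Schur's classical bound for positive-definite multipliers.

\begin{lemma}[Friction as an average of modulations]\label{lem:Cauchy}
Let $k\in L^1(0,\infty)$ have Laplace transform $\widehat k$. For every slip history, the operator $u\mapsto\int_0^tk(t-\tau)E(t,\tau)u(\tau)\dif\tau$ has norm at most $\norm{\widehat k}_\infty$ on $L^2(0,\infty)$.
\end{lemma}
\begin{proof}
The function $A(t)\triangleq\int_0^t\Sigma(v)$ is nondecreasing. Hence, for $\tau\leq t$,
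\[
E(t,\tau)=\eu^{-\abs{A(t)-A(\tau)}}=\int_{\mathbb{R}}\eu^{\im\omega A(t)}\eu^{-\im\omega A(\tau)}\frac{\mathrm{d}\omega}{\pi(1+\omega^2)}.
\]
The operator is thus an average, with respect to a probability measure, of the maps $u\mapsto\eu^{\im\omega A}\bigl(k*(\eu^{-\im\omega A}u)\bigr)$. By Plancherel's theorem, each of them has norm at most $\norm{\widehat k}_\infty$.
\end{proof}

For linear delay systems, the optimal order of approximation is known from \cite{GLP2}. The matching constant is also needed here.

\begin{lemma}[Rational approximation]\label{lem:rational}
For each $\epsilon\in(0,1)$, there are real, stable, strictly proper rational functions $H_n$ of degree at most $n$ such that
\[
\norm{H-H_n}_\infty\leq\frac{\gamma+o(1)}{\bigl((1-\epsilon)\pi n\bigr)^\nu}.
\]
Moreover, $H(\im\omega)-H_n(\im\omega)$ decays faster than every power of $n$, uniformly on $\abs{\omega}\leq(1-\epsilon)\pi n$.
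\end{lemma}
\begin{proof}
See Appendix~\ref{app:energy}.
\end{proof}

\begin{theorem}[Optimal gain error]\label{thm:energy}
Suppose that Assumption~\ref{ass:p} holds, $\kappa=0$, and $V>0$ is constant. For every continuous $\mu\geq\mu_{\min}>0$ and every $n\geq0$,
\begin{align}\label{eq:sandwich}
s_{n+1}(\Gamma)\leq V\mathcal{G}_n\leq\inf_{H_n}\norm{H-H_n}_\infty,
\end{align}
where $H_n$ ranges over the real, stable, strictly proper rational functions of degree at most $n$. Consequently,
\begin{align}\label{eq:sharp}
\mathcal{G}_n=\bigl(1+o(1)\bigr)\frac{\gamma}{V(\pi n)^\nu},\qquad n\to\infty,
\end{align}
uniformly in the friction law, and models of the form~\eqref{eq:shifted} attain this value.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:energy}.
\end{proof}

For constant pressure, $\Gamma$ equals $\mathscr{J}^2$ followed by a reflection. Its singular-value problem is that of a cantilever beam, so $s_k(\Gamma)=\beta_k^{-2}$, where $\beta_k$ is the $k$th positive root of $\cos\beta\cosh\beta=-1$. Table~\ref{tab} lists the resulting bounds relative to the static gain $H(0)=1/2$. They apply equally to static characteristics, relaxation-length models, and ODEs fitted to data.

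\begin{table}[h]\centering
\caption{Lower bounds on the relative gain error of any $n$-state model (constant pressure, rigid carcass).}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$n$ & 0 & 1 & 2 & 3 & 4\\
\hline
$2/\beta_{n+1}^2$, rounded down & 56.8\% & 9.07\% & 3.24\% & 1.65\% & 1.00\%\\
\hline
\end{tabular}
\end{table}

\subsection{Resolution of the contact memory}\label{sect:shimmy}
For constant pressure, $H(s)=(s-1+\eu^{-s})/s^2$, and the term $\eu^{-s}$ carries the memory associated with micro-shimmy \cite{Takacs}. In a linearised lumped model with transfer function $H_n$, its counterpart is $R_n(s)\triangleq s^2H_n(s)-s+1$.

\begin{proposition}[Two states per wavelength]\label{prop:wavelength}
Let $\bar p\equiv1$. If $H_n$ is proper, has degree at most $n$, and satisfies $\abs{R_n(\im\omega)-\eu^{-\im\omega}}<1$ for $\abs{\omega}\leq\Omega$, then $n>\Omega/\pi-3/2$. Conversely, for every $\epsilon>0$, there are stable $H_n$ with $n\leq(1+\epsilon)\Omega/\pi$ for which the largest discrepancy on $\abs{\omega}\leq\Omega$ decays faster than every power of $\Omega$.
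\end{proposition}
\begin{proof}
Under the first hypothesis, $R_n$ has no zero or pole on $[-\im\Omega,\im\Omega]$, and its argument decreases by more than $2\Omega-\pi$ along this segment. It has at most $n$ poles and $n+2$ zeros, each of which changes the argument by less than $\pi$. Hence $(2n+2)\pi>2\Omega-\pi$. The converse follows from Lemma~\ref{lem:rational}.
\end{proof}

A vibration with angular frequency $\omega_0$ at forward speed $v_x$ corresponds to $\Omega=\omega_0L/v_x$. Resolving the memory up to this frequency thus takes asymptotically $\omega_0L/(\pi v_x)$ states, that is, two for each wavelength contained in the contact patch.

\section{Single-track models}\label{sect:vehicle}
With disturbance forces $d_1$ and $d_2$ added at the axles, the single-track model of \cite{Source} reads
\begin{subequations}\label{eq:vehicle}
\begin{align}
m(\dot v_y+v_xr)&=-(F_{y1}+d_1)-(F_{y2}+d_2),&v_1&=v_y+l_1r-v_x\delta_1,\\
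I_z\dot r&=-l_1(F_{y1}+d_1)+l_2(F_{y2}+d_2),&v_2&=v_y-l_2r-v_x\delta_2.
\end{align}
\end{subequations}
Here $v_y$ is the lateral velocity, $r$ the yaw rate, and $\delta_1,\delta_2$ the steering angles. The mass $m$, yaw inertia $I_z$, and axle distances $l_1,l_2$ are positive, and all inputs are measurable and locally bounded. The axle force $F_{yi}$ is twice the force~\eqref{eq:force} of a tyre with inputs $v_i$ and $V_i=v_x/L_i$, whose parameters carry the index $i$. The \emph{lumped vehicle} is obtained by replacing $y_i$ with $\hat y_i$ in Eq.~\eqref{eq:force}, which gives forces $\hat F_{yi}$.

\begin{corollary}[Exchange of distributed and lumped vehicles]\label{cor:vehicle}
Suppose that both tyres are initially undeformed and satisfy Assumption~\ref{ass:p}. Every motion $(v_y,r)$ of the distributed vehicle with disturbances $d_i$ is a motion of the lumped vehicle with the same steering and speed and with disturbances $\hat d_i$, and conversely. Models with $n$ states per axle can be chosen so that the following bounds hold.
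\begin{enumerate}
\item[(i)] If $\mu_i\leq\mu_{\max,i}$, then $\abs{\hat d_i-d_i}\leq C\mu_{\max,i}F_{zi}n^{-\nu_i}$ for all time and all speed histories $v_x(t)\geq0$.
\item[(ii)] If the carcasses are rigid and $v_x>0$ is constant, the models~\eqref{eq:shifted} give, for every $T$,
\[
\norm{\hat d_i-d_i}_{L^2(0,T)}\leq\epsilon_i\norm{v_i}_{L^2(0,T)},\qquad\epsilon_i=\bigl(2+o(1)\bigr)\frac{\sigma_{0,i}F_{zi}L_i\gamma_i}{v_x(\pi n)^{\nu_i}}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Drive both tyre models with the slip of the given motion, and set $\hat d_i-d_i=F_{yi}-\hat F_{yi}$. The bounds follow from Theorems~\ref{thm:peak} and~\ref{thm:energy}, Remark~\ref{rem:force}, and causality.
\end{proof}

Since the motion is unchanged, the corollary also applies in closed loop with any controller that reads only the chassis motion. If such a controller keeps the lumped chassis in a safe set under all disturbances of the size in (i), it keeps the undisturbed distributed chassis in that set for all time. Likewise, suppose that the lumped vehicle satisfies $\rho\norm{\bm v}_{L^2(0,T)}\leq\norm{\hat{\bm d}}_{L^2(0,T)}+\rho_0$ on some class of motions. By (ii), the distributed vehicle satisfies the corresponding inequality with margin $\rho-\max_i\epsilon_i$. Neither conclusion requires small slip or a separation of time scales.

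Reducing the whole vehicle, rather than each tyre separately, does not improve the order. Consider $n$-state models as in Sect.~\ref{sect:lumped}, with the steering as input and an estimate of $(v_y,r,F_{y1},F_{y2})$ as output. Let $\mathcal{V}_n$ be the infimum of their worst-case uniform error on $[0,T]$, for the undisturbed vehicle started from straight running with $\abs{\delta_i}\leq\bar\delta$.

\begin{theorem}[Optimal order for the whole vehicle]\label{thm:vehicle}
Suppose that both tyres satisfy Assumption~\ref{ass:p} with $\nu_1\leq\nu_2$, and that $\mu_1,\mu_2$ are bounded and locally Lipschitz. Fix a constant speed $v_x>0$, a horizon $T\geq2L_1/v_x$, and $\bar\delta>0$. Then, for rigid or flexible carcasses,
\[
c\,n^{-\nu_1}\leq\mathcal{V}_n\leq C\,n^{-\nu_1},\qquad n\geq1,
\]
with constants depending on the vehicle, $v_x$, $T$, and $\bar\delta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:vehicle}.
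\end{proof}

\section{Conclusions}\label{sect:conclusion}
For the smooth pressure distributions considered here, the order at which ODEs can approximate a distributed FrBD tyre is fixed by the pressure at the trailing edge. With bounded friction, the optimal peak error over all speeds and manoeuvres is of order $n^{-\nu}$ for either carcass variant, and state-affine models lose at least half an order. For a rigid carcass at constant speed, the optimal gain error is asymptotic to $\gamma/(V(\pi n)^\nu)$ for every friction law. These bounds allow robust guarantees for finite-dimensional vehicles to be transferred to the ODE-PDE models of \cite{Source}, including at low speed.

The constants in Theorem~\ref{thm:peak} were not optimised, and no claim is made about the numerical efficiency of the new model for small $n$. The sharp gain constant for a flexible carcass remains open, as does the removal of the logarithm in Theorem~\ref{thm:affine}. The LuGre model with micro-damping, and damping based on the partial time derivative, were not treated.

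\appendix
\section{Technical results and proofs}\label{app}
When $V>0$ is constant, replacing $t$ by $Vt$ and $v$ by $v/V$ gives a model of the same form with $V=1$. This substitution preserves peak errors and multiplies gain errors by $V$.

\subsection{Preliminary results}\label{app:prelim}
\begin{proof}[Proof of Lemma~\ref{lem:Hankel}]
The function $k(x)\triangleq h(1-x)$ is smooth on $[0,1]$, with $k^{(i)}(0)=0$ for $i<\nu-1$ and $k^{(\nu-1)}(0)=\gamma$. Hence
\[
(\Gamma B)(1-\cdot)=k*B=(\gamma I+\mathscr{L})\mathscr{J}^\nu B,\qquad\mathscr{L}f\triangleq k^{(\nu)}*f.
\]
The Volterra operator $\mathscr{L}$ has a bounded kernel. It is therefore compact on $L^2$, and $\gamma I+\mathscr{L}$ is invertible on both $L^2$ and $L^\infty$. This gives injectivity and the inequality.

Up to an operator of rank at most $\nu+1$, $\mathscr{J}^\nu$ is the periodic Fourier multiplier with symbol $(2\pi\im l)^{-\nu}$, $l\in\mathbb{Z}\setminus\{0\}$. Thus $s_n(\mathscr{J}^\nu)\sim(\pi n)^{-\nu}$, and $s_{2n}(\mathscr{L}\mathscr{J}^\nu)\leq s_n(\mathscr{L})s_n(\mathscr{J}^\nu)=o(n^{-\nu})$. Ky Fan's inequality $s_{i+l-1}(A+A')\leq s_i(A)+s_l(A')$, with $l=\lceil\epsilon n\rceil$ and $\epsilon\to0$, shows that this perturbation leaves the asymptotics unchanged.
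\end{proof}

The lower bounds rely on the free response of the tyre. Suppose that $v=0$ and $V=1$ after time $t_0$, so that $\Sigma=0$ and $u=-\kappa\dot y$ there. Splitting the integral $y=\mathscr{T}u$ at $t_0$ and integrating by parts gives
\begin{align}\label{eq:free}
\bigl(\mathscr{B}[y(t_0+\cdot)]\bigr)(t)=\int_0^{t_0}h\bigl(t+X(t_0,\tau)\bigr)E(t_0,\tau)u(\tau)\dif\tau,\qquad t\geq0,
\end{align}
where $\mathscr{B}Y\triangleq(1+\kappa)Y-\kappa Y(0)h-\kappa\,p_**Y$. On each $C^0([0,T])$, the operator $\mathscr{B}$ has norm at most $1+2\kappa$. It is boundedly invertible, because $(\mathscr{B}Y)(0)=Y(0)$ and the remaining equation is of Volterra type.

Put $\ell\triangleq1/(2n+2)$. For $\bm\alpha=(\alpha_0,\dots,\alpha_n)$ on the boundary of $[-1,1]^{n+1}$, let $v_{\bm\alpha}$ equal $\bar v\alpha_i$ on $[2i\ell,(2i+1)\ell)$, equal $-\bar v\alpha_i$ on $[(2i+1)\ell,(2i+2)\ell)$, and vanish for $t\geq1$. Denote the response to $v_{\bm\alpha}$ at $V=1$ by $y_{\bm\alpha}$.

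\begin{lemma}[Separation]\label{lem:separation}
There are $\bar v_0>0$ and $n_0$ such that, for $0<\bar v\leq\bar v_0$, $n\geq n_0$, and every $\bm\alpha$,
\[
\max_{1\leq t\leq2}\abs{y_{\bm\alpha}(t)-y_{-\bm\alpha}(t)}\geq c\,\bar v\,n^{-\nu}.
\]
\end{lemma}
\begin{proof}
On $[0,1]$, one has $b(v_{\bm\alpha})=v_{\bm\alpha}+O(\bar v^2)$ and $E=1+O(\bar v)$. The integral of $v_{\bm\alpha}$ over any interval is at most $2\bar v\ell$ in modulus. Thus $\norm{z^0}_\infty=O(\bar v\ell+\bar v^2)$. By Lemma~\ref{lem:comparison} with $\eta=y$, the same bound holds for $z$, and hence for $\mathscr{T}u$ and $\mathscr{Q}u$. Equation~\eqref{eq:Volterra} now gives
\[
B_{\bm\alpha}(x)\triangleq E(1,1-x)u(1-x)=\phi\,v_{\bm\alpha}(1-x)+O(\bar v\ell+\bar v^2),
\]
uniformly in $n$ and $\bm\alpha$. Some $\abs{\alpha_i}$ equals one. For small $\bar v$ and $\ell$, the function $B\triangleq B_{\bm\alpha}-B_{-\bm\alpha}$ therefore has constant sign and modulus at least $\phi\bar v$ on an interval of length $\ell$. The $\nu$th difference of $\mathscr{J}^\nu B$ with step $\ell/\nu$ across this interval has modulus at least $\phi\bar v(\ell/\nu)^\nu$, and at most $2^\nu\norm{\mathscr{J}^\nu B}_\infty$. Lemma~\ref{lem:Hankel} yields $\norm{\Gamma B}_\infty\geq c\,\bar v\,n^{-\nu}$. Finally, $\Gamma B=\mathscr{B}[(y_{\bm\alpha}-y_{-\bm\alpha})(1+\cdot)]$ by Eq.~\eqref{eq:free}.
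\end{proof}

\subsection{Proof of Theorem~\ref{thm:peak}}\label{app:peak}
\begin{proof}
\emph{Upper bound.} Consider the model of Sect.~\ref{sect:construction}, with $N$ so large that $2\Delta<\bar z$. This threshold depends only on $\bar p$ and $\kappa$. The source in Eq.~\eqref{eq:loop} obeys $\abs{u}\leq(\bar z+\kappa M)W$, so $\abs{R-\mathscr{T}u}\leq\Delta$ by Proposition~\ref{prop:bank}. The residual $e\triangleq\mathscr{T}u-\eta$ vanishes initially and, by Eq.~\eqref{eq:derivative}, satisfies
\[
\dot e=\bigl(b-\Sigma\mathscr{T}u-V\mathscr{Q}u\bigr)-(1+\kappa)\dot\eta.
\]
On any initial interval where $\abs{e}\leq\bar z$, Lemma~\ref{lem:comparison} gives $\norm{z}_\infty\leq(1+4\kappa)\bar z$. The bracket is then at most $MW$ in modulus. Whenever $\abs{e}\geq2\Delta$, the difference $R-\eta$ has the sign of $e$ and modulus at least $\Delta$. In that case $\dot\eta=MW\operatorname{sgn}e$, and so $e\dot e\leq0$ almost everywhere. It follows that $\abs{e}\leq2\Delta<\bar z$ on the interval, and by continuity for all time. Lemma~\ref{lem:comparison} gives $\abs{y-\hat y}\leq2\Delta$. Taking the largest $N$ compatible with $n$ states proves the bound for large $n$. For the remaining $n$, the model $\hat y=0$ has error at most $\bar z$.

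\emph{Lower bound.} Normalise to $V=1$, and take $\bar v\leq\bar v_0$ and $n\geq n_0$. For any $n$-state model driven by $v_{\bm\alpha}$, the state $\bm x(1)\in\mathbb{R}^n$ depends continuously on $\bm\alpha$. By the Borsuk--Ulam theorem, some pair $\pm\bm\alpha$ gives the same state. Both inputs vanish for $t\geq1$, so the two model outputs coincide there. By Lemma~\ref{lem:separation}, one of them has error at least $c\,\bar v\,n^{-\nu}/2$. Monotonicity covers $n<n_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:affine}}\label{app:affine}
\begin{proof}
\emph{Lower bound.} Apply a constant slip $v>0$ with $V=0$ on $[0,1)$, and then $v=0$ with $V=1$. During the first phase $(1+\kappa)\dot y=b-\Sigma y$, so $z_*\triangleq y(1)>0$. Put $Y\triangleq y(1+\cdot)$. Equation~\eqref{eq:free} with $t_0=1+x$ reads
\[
\bigl(\mathscr{B}[Y(x+\cdot)]\bigr)(t)=\bigl(\mathscr{C}[h(t+\cdot)]\bigr)(x),\qquad\mathscr{C}f\triangleq z_*f-\kappa\,\dot Y*f,
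\]
for $t,x\in[0,1]$. Since $\dot Y$ is bounded, $\mathscr{C}$ is invertible on $C^0([0,1])$. Thus applying $\mathscr{B}$ in $t$ and $\mathscr{C}^{-1}$ in $x$ maps the kernel $Y(t+x)$ to $h(t+x)$. This operation is bounded in the supremum norm and does not increase rank.

During the second phase, a state-affine model has constant coefficients. After a constant state is appended, its output has the form $\hat Y(t)=\bm c^{\mathrm{T}}\eu^{\mathbf{A}t}\bm x_*$ in dimension $n+1$. The kernel $\hat Y(t+x)$ therefore has rank at most $n+1$. The Hilbert--Schmidt norm on $[0,1]^2$ is dominated by the supremum norm, so the Schmidt approximation theorem and Lemma~\ref{lem:Hankel} give
\begin{align}\label{eq:HS}
C\max_{0\leq t\leq2}\abs{Y(t)-\hat Y(t)}\geq\biggl(\sum_{k>n+1}s_k(\Gamma)^2\biggr)^{1/2}\geq c\,n^{1/2-\nu}.
\end{align}

If the same slip history is applied at a constant speed $V>0$, put $Y_V(t)\triangleq y(1+t/V)$. As $V\to0$, the solution of Eq.~\eqref{eq:Volterra} on $[0,1)$ converges uniformly to that for $V=0$. Hence $\mathscr{B}Y_V\to z_*h=\mathscr{B}Y$, and $Y_V\to Y$ uniformly on $[0,2]$. For each $V$, the rescaled model output is again of the form $\hat Y$, so Eq.~\eqref{eq:HS} gives the same lower bound.

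\emph{Upper bound.} Let $\kappa=0$. The representation of the output of model~\eqref{eq:shifted} remains valid for variable $V$. Since $\int_0^tE\abs{b}\dif\tau\leq\bar z$, its peak error is at most $\bar z\norm{h-h_n}_{L^\infty(0,\infty)}$. Fix an extension $\tilde h$ of $h$ to $\mathbb{R}$ that is supported in $[-1,1]$ and smooth on $(-\infty,1]$. Put $T\triangleq2+\nu\log n$, and let $f$ be the $T$-periodisation of $\eu^x\tilde h(x)$. Then $\abs{\eu^{-x}f(x)-h(x)}\leq Cn^{-\nu}$ for $x\geq0$. The Fourier coefficients of $f$ are bounded by $CT^{\nu-1}\abs{k}^{-\nu}$ for $k\neq0$.

Keep the harmonics with $\abs{k}\leq n$, and discard those with $\abs{k}>n^2$ at a cost of $C(T/n^2)^{\nu-1}$. Write the others as a sum of phase-shifted cosines with nonnegative amplitudes, whose total is $\Lambda\leq C(T/n)^{\nu-1}$. Draw $n$ of these cosines independently, with probabilities proportional to the amplitudes, and give each the weight $\Lambda/n$. By Hoeffding's inequality and a union bound, some draw has error at most $C\Lambda(n^{-1}\log n)^{1/2}$ at $8n^2$ equispaced points of a period. Bernstein's inequality for trigonometric polynomials of degree $n^2$ extends this to all $x$, with a factor of two. Multiplication by $\eu^{-x}$ produces a real sum of at most $4n+1$ decaying exponentials within $C(n^{-1}\log n)^{\nu-1/2}$ of $h$. Relabelling $n$ concludes the proof.
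\end{proof}

\subsection{Proofs of Lemma~\ref{lem:rational} and Theorem~\ref{thm:energy}}\label{app:energy}
\begin{proof}[Proof of Lemma~\ref{lem:rational}]
Choose $\vartheta\in(0,1/2)$ with $(1-\vartheta)/(1+\vartheta)^2>1-\epsilon$, and put $\Omega\triangleq\pi(n-1)/(1+\vartheta)^2$. Call a quantity \emph{negligible} if it decays faster than every power of $\Omega$. Let $\tilde h$ be as in Appendix~\ref{app:affine}, with two-sided Laplace transform $\tilde H$. Integration by parts gives $\abs{\omega}^\nu\abs{\tilde H(\im\omega)}\to\gamma$ as $\abs{\omega}\to\infty$.

The Gaussian-regularised sinc kernel of sampling theory and its two-sided Laplace transform are
\[
k_\Omega(x)\triangleq\frac{\sin\Omega x}{\pi x}\eu^{-\Omega x^2/2},\qquad K(s)=\frac1{\sqrt{2\pi\Omega}}\int_{-\Omega}^\Omega\eu^{(s-\im\omega')^2/(2\Omega)}\dif\omega'.
\]
Thus $0\leq K(\im\omega)\leq1$, and $1-K(\im\omega)$ is negligible uniformly on $\abs{\omega}\leq(1-\vartheta)\Omega$. Moreover,
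\begin{align}\label{eq:Gauss}
\abs{K(-\sqrt\Omega+\im\omega)}\leq2\eu^{-(\abs{\omega}-\Omega)^2/(2\Omega)},\qquad\abs{\omega}\geq\Omega.
\end{align}
The function $f\triangleq\tilde h*k_\Omega$ satisfies $\abs{f(x)}\leq C\Omega\exp(-\Omega(\abs{x}-1)_+^2/2)$.

First, $\tilde h-f$ is negligible in $L^1(-\infty,0)$. Indeed, split $\tilde h=\tilde h_1+\tilde h_2$, with $\tilde h_1$ smooth and supported in $[-1,1]$, and $\tilde h_2$ supported in $[1/2,1]$. The contribution of $\tilde h_2$ is negligible by the Gaussian decay of $k_\Omega$. The Fourier transform of $\tilde h_1-\tilde h_1*k_\Omega$ is negligible in $L^1$, so this function is uniformly negligible. Its tail on $x<-2$ is again controlled by the Gaussian.

Second, let $T\triangleq1+\vartheta$ and $\zeta_k\triangleq-\sqrt\Omega+2\pi\im k/T$. Poisson summation, applied to $\eu^{\sqrt\Omega x}f(x)$, gives
\[
\sum_{l\in\mathbb{Z}}\eu^{-\sqrt\Omega Tl}f(x-lT)=\frac1T\sum_{k\in\mathbb{Z}}\tilde H(\zeta_k)K(\zeta_k)\eu^{\zeta_kx}.
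\]
In $L^1(0,\infty)$, the terms with $l\geq1$ have a negligible sum because of their weights. So do those with $l\leq-1$, which are bounded by $C\Omega\exp(\sqrt\Omega T\abs{l}-\Omega(x+\vartheta\abs{l})^2/2)$. On the right, $\abs{\tilde H(\zeta_k)}\leq C\eu^{\sqrt\Omega}$. By Eq.~\eqref{eq:Gauss}, the terms with $\abs{\operatorname{Im}\zeta_k}>(1+\vartheta)\Omega$ also have a negligible sum. The remaining terms form a real function $h_n$ with at most $(1+\vartheta)^2\Omega/\pi+1=n$ decaying exponentials, and $f-h_n$ is negligible in $L^1(0,\infty)$.

Let $H_n$ be the Laplace transform of $h_n$. By the two steps, $H(\im\omega)-H_n(\im\omega)$ differs from $\tilde H(\im\omega)(1-K(\im\omega))$ by a uniformly negligible amount. This product is negligible for $\abs{\omega}\leq(1-\vartheta)\Omega$, and at most $(\gamma+o(1))((1-\vartheta)\Omega)^{-\nu}$ in modulus elsewhere. Both claims follow, since $(1-\vartheta)\Omega\geq(1-\epsilon)\pi n$ for large $n$.
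\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
Normalise to $V=1$. Since $\abs{b(v)}\leq\abs{v}$, Lemma~\ref{lem:Cauchy} with $k=h-h_n$ bounds the gain error of model~\eqref{eq:shifted} by $\norm{H-H_n}_\infty$. This is the upper bound in Eq.~\eqref{eq:sandwich}.

For the lower bound, consider any $n$-state model with gain error $\mathcal{G}$. Let $\mathcal{U}$ be the span of the first $n+1$ singular vectors of $\Gamma$, which are continuous functions. For $B\in\mathcal{U}$ with $\norm{B}_{L^2}=a$, apply $v(t)=B(1-t)$ on $[0,1)$ and $v=0$ afterwards. The Borsuk--Ulam theorem gives a pair $\pm B$ with the same model state at $t=1$. The corresponding true outputs then obey $\norm{y_+-y_-}_{L^2(1,2)}\leq2\mathcal{G}a$.

For fixed $n$, $\norm{B}_\infty=O(a)$. Hence $E(1,\tau)b(v(\tau))=v(\tau)(1+O(a))$ uniformly, and Eq.~\eqref{eq:free} gives
\[
\norm{y_+-y_-}_{L^2(1,2)}\geq2\norm{\Gamma B}_{L^2}-O(a^2)\geq2s_{n+1}(\Gamma)a-O(a^2).
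\]
Letting $a\to0$ proves Eq.~\eqref{eq:sandwich}. Equation~\eqref{eq:sharp} follows from Lemmas~\ref{lem:Hankel} and~\ref{lem:rational}, as $\epsilon$ is arbitrary. Neither side of Eq.~\eqref{eq:sandwich} involves $\mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vehicle}}\label{app:vehicle}
\begin{proof}
For slip histories in a bounded subset of $L^\infty(0,T)$, Gr\"onwall's inequality bounds the solution $u$ of Eq.~\eqref{eq:Volterra}. The functions $\Sigma$ and $b$ are locally Lipschitz, so two such histories $v$ and $v'$ give
\[
\abs{u-u'}(t)\leq C\abs{v-v'}(t)+C\int_0^t\bigl(\abs{v-v'}+\abs{u-u'}\bigr).
\]
A second application of Gr\"onwall's inequality yields
\begin{align}\label{eq:Lipschitz}
\abs{F[v]-F[v']}(t)\leq C\abs{v-v'}(t)+C\int_0^t\abs{v-v'}.
\end{align}
Moreover, $\abs{F}\leq C(1+\abs{v})$ by Lemma~\ref{lem:comparison}. By Picard iteration, the distributed vehicle has a unique solution on $[0,T]$ for bounded steering and disturbances. On bounded sets of inputs, the chassis states and forces are bounded and depend on the inputs in a Lipschitz manner in $L^\infty$. The same holds if the front slip is prescribed instead of $\delta_1$.

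\emph{Upper bound.} Use the lumped vehicle of Corollary~\ref{cor:vehicle}(i), with $\lfloor(n-2)/2\rfloor$ states per axle. Its vector field is locally Lipschitz, and its solutions are global because its forces grow at most linearly in the slip. Each of its undisturbed motions is a motion of the distributed vehicle with disturbances $\hat F_{yi}-F_{yi}=O(n^{-\nu_1})$. The Lipschitz dependence gives the claim for large $n$, and the zero model covers the remaining $n$.

\emph{Lower bound.} Normalise to $V_1=1$, so that $T\geq2$, and set $\delta_2=0$. Prescribe the front slip $v_{\bm\alpha}$ of Lemma~\ref{lem:separation}, and let $\delta_{\bm\alpha}$ be the steering history that produces it. This history is continuous in $\bm\alpha$ in $L^\infty(0,T)$, and is bounded by $C\bar v\leq\bar\delta$ for a small $\bar v$ independent of $n$.

Consider an $n$-state vehicle model with error $\mathcal{V}$. The Borsuk--Ulam theorem gives a pair $\pm\bm\alpha$ with the same model state at $t=1$. Compare the input $\delta_{\bm\alpha}$ with the input equal to $\delta_{-\bm\alpha}$ before $t=1$ and to $\delta_{\bm\alpha}$ afterwards. The model outputs agree on $[1,2]$, so the true chassis states and forces differ there by at most $2\mathcal{V}$. The front slip of the first run vanishes on $[1,2]$, and that of the second is therefore $O(\mathcal{V})$. By Eq.~\eqref{eq:Lipschitz}, the front force of the second run is within $O(\mathcal{V})$ of that generated by $v_{-\bm\alpha}$. Consequently, $\abs{y_{\bm\alpha}-y_{-\bm\alpha}}\leq C\mathcal{V}$ on $[1,2]$. Lemma~\ref{lem:separation} gives $\mathcal{V}\geq c\,n^{-\nu_1}$ for $n\geq n_0$, and monotonicity covers smaller $n$.
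\end{proof}

\begin{thebibliography}{99}
\bibitem{Pacejka} H.~B. Pacejka. \emph{Tire and Vehicle Dynamics}, 3rd ed. Butterworth-Heinemann, 2012.
\bibitem{Takacs} D.~Tak\'acs, G.~St\'ep\'an. Contact patch memory of tyres leading to lateral vibrations of four-wheeled vehicles. \emph{Phil. Trans. R. Soc. A} 371, 20120427 (2013).
\bibitem{Canudas} C.~Canudas-de-Wit, P.~Tsiotras, E.~Velenis, M.~Basset, G.~Gissinger. Dynamic friction models for road/tire longitudinal interaction. \emph{Veh. Syst. Dyn.} 39, 189--226 (2003).
\bibitem{Deur} J.~Deur, J.~Asgari, D.~Hrovat. A 3D brush-type dynamic tire friction model. \emph{Veh. Syst. Dyn.} 42, 133--173 (2004).
\bibitem{FrBD} L.~Romano, O.~M. Aamo, J.~\AA slund, E.~Frisk. First-order friction models with bristle dynamics: lumped and distributed formulations. arXiv:2602.09429 (2026).
\bibitem{Velenis} E.~Velenis, P.~Tsiotras, C.~Canudas-de-Wit, M.~Sorine. Dynamic tyre friction models for combined longitudinal and lateral vehicle motion. \emph{Veh. Syst. Dyn.} 43, 3--29 (2005).
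\bibitem{Source} L.~Romano, O.~M. Aamo, J.~\AA slund, E.~Frisk. Semilinear single-track vehicle models with distributed tyre friction dynamics. arXiv:2601.06854 (2026).
\bibitem{Passivity} L.~Romano, O.~M. Aamo, M.~Krsti\'c, J.~\AA slund, E.~Frisk. Passivity-exploiting stabilization of semilinear single-track vehicle models with distributed tire friction dynamics. arXiv:2602.08767 (2026).
\bibitem{Singular} L.~Romano, O.~M. Aamo, M.~Krsti\'c, J.~\AA slund, E.~Frisk. Stability and stabilization of semilinear single-track vehicle models with distributed tire friction dynamics via singular perturbation analysis. arXiv:2602.08757 (2026).
\bibitem{Glover} K.~Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{Int. J. Control} 39, 1115--1193 (1984).
\bibitem{Unger} B.~Unger, S.~Gugercin. Kolmogorov $n$-widths for linear dynamical systems. arXiv:1806.09880 (2018).
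\bibitem{GLP1} K.~Glover, J.~Lam, J.~R. Partington. Rational approximation of a class of infinite-dimensional systems I: singular values of Hankel operators. \emph{Math. Control Signals Syst.} 3, 325--344 (1990).
\bibitem{GLP2} K.~Glover, J.~Lam, J.~R. Partington. Rational approximation of a class of infinite-dimensional systems II: optimal convergence rates of $L_\infty$ approximants. \emph{Math. Control Signals Syst.} 4, 233--246 (1991).
\bibitem{Becker} S.~Becker, L.~Richter. Model order reduction for (stochastic-) delay equations with error bounds. arXiv:2008.12288 (2020).
\bibitem{Tang} Y.~Tang, M.~Li. Model reduction of nonlinear time-delay systems via ODE approximation and spectral submanifolds. arXiv:2505.03239 (2025).
\bibitem{Hesthaven} J.~S. Hesthaven, B.~Peherstorfer, B.~Unger. Nonlinear model reduction for transport-dominated problems. arXiv:2602.01397 (2026).
\bibitem{DHM} R.~A. DeVore, R.~Howard, C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63, 469--478 (1989).
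\bibitem{Ismagilov} R.~S. Ismagilov. Diameters of sets in normed linear spaces and the approximation of functions by trigonometric polynomials. \emph{Russian Math. Surveys} 29(3), 169--186 (1974).
\bibitem{DT} R.~A. DeVore, V.~N. Temlyakov. Nonlinear approximation by trigonometric sums. \emph{J. Fourier Anal. Appl.} 2, 29--48 (1995).
\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique, Expos\'e~5.
\bibitem{Valanis} K.~C. Valanis. A theory of viscoplasticity without a yield surface, Part I. \emph{Arch. Mech.} 23, 517--533 (1971).
\bibitem{DL} R.~A. DeVore, G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\end{thebibliography}

\end{document}
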